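# One Burst at a Time: A Short Proof of the Detectability Bound for Burst Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting sentences from a reasoning trace can hinder distillation, but the edit may be detected. Hartman et al. (2026) bound this risk for a Markov source of order $m$ whose transition probabilities are at least $\gamma$: after $k$ burst deletions, the KL divergence from a clean sample is at most $km\log(1/\gamma)$. Their proof analyzes the edited trace token by token. We give a shorter proof that never conditions on the edited trace. Summing out one burst changes the probability of a string by a factor of at most $\gamma^{-m}$, and repeating this step $k$ times proves the theorem. One use of Jensen's inequality then gives the extension to masks that depend on the trace. The hypotheses and constants are unchanged, and we show that the constant in the fixed-mask bound is optimal.

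## 1 Introduction

A provider that publishes reasoning traces also publishes training data for imitators. *Antidistillation* aims to make that data less useful to a student model while keeping it useful to readers (Savani et al., 2025). Since an imitator can discard traces that look altered, such a defense should also be hard to detect. Hartman et al. (2026) propose Thought Anchor RemovalS (TARS), which deletes a few influential sentences. Their main theorem bounds its detectability by a quantity linear in the number of deleted blocks, or *bursts*, whatever their lengths.

The edited trace is awkward to analyze directly, because its next token may depend on tokens that have been removed. The original proof therefore tracks each output position back to the source, counts the positions whose context was disturbed, and computes the conditional law at each position.

We avoid these steps by comparing probabilities of whole strings. Once a burst has been summed out, the resulting bound is again a string probability *under the clean source*, so the same inequality applies to the next burst. This paper provides:

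1. **A Short Proof:** We derive the fixed-mask theorem, including its two-sided pointwise form, by iterating a one-line inequality.
2. **Trace-Dependent Masks:** We recover the bound $km\log(1/\gamma)+I(X;S)$ from Jensen's inequality for a single random variable.
3. **Sharpness:** For every $k$ and $m$, we give binary sources for which the ratio of the divergence to the bound tends to one.

## 2 Related Work

**Detectability of Deletions:** The results reproved here are Theorem I.1 of Hartman et al. (2026) and its corollary, stated informally as their Proposition 5.1 and Corollary 5.2. Theirs is the only earlier proof we know. We keep their observation that a burst disturbs only the next $m$ tokens, and their strategy of passing through a pointwise bound. We invoke none of their intermediate claims.

**Decoupling Inequalities:** It is classical that changing the past of a Markov chain with positive transitions changes the probability of any future by a bounded factor. This property underlies the standard examples of quasi-Bernoulli measures (Brown et al., 1992) and decoupled measures (Cuneo et al., 2019). Those notions compare the probability of two strings $u,w$, possibly separated by a gap, with $P(u)P(w)$. Our one-burst inequality is a variant that compares it with $P(uw)$. Iterating a multiplicative bound one edit at a time is also familiar, for example from group privacy (Dwork & Roth, 2014).

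**Data-Dependent Selection:** Russo & Zou (2016) and Xu & Raginsky (2017) bound the effect of a data-dependent choice by mutual information, using the Donsker–Varadhan change of measure. Our Jensen step is that standard device, written out in full for the present problem.

## 3 Formulation

We use the model of Hartman et al. (2026). A time-homogeneous Markov source of order $m$ emits tokens from a finite alphabet $\mathcal A$, and a fixed prompt supplies the initial history. For some $\gamma\in(0,1)$, the transition probabilities satisfy $p(a\mid h)\ge\gamma$ for every $a\in\mathcal A$ and every length-$m$ history $h$.

For possibly empty strings $u,w$ over $\mathcal A$, the probability that $u$ is continued by $w$ is

$$
P(w\mid u):=\prod_{i=1}^{|w|}p\bigl(w_i\,\big|\,\text{last $m$ tokens of }(\text{prompt},u,w_1,\dots,w_{i-1})\bigr). \tag{1}
$$

We write $P(w)$ when $u$ is empty, and $uv$ for concatenation. Then $P(uvw)=P(u)P(v\mid u)P(w\mid uv)$, and $\sum_{|v|=d}P(v\mid u)=1$ for each $d$. A clean sample of length $n$ has law $P_0^{(n)}$, the restriction of $P$ to $\mathcal A^n$.

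The original trace is $X\sim P_0^{(N)}$. A *mask* is a set $s\subseteq\{1,\dots,N\}$. Its *bursts* are its maximal intervals, and $b(s)$ is their number. Deleting the positions in $s$ leaves a string $T_s(X)$ of length $M_s=N-|s|$, whose law we denote by $P_s$. Detectability is measured by $D_{KL}(P_s\,\|\,P_0^{(M_s)})$.

## 4 Method

### 4.1 Bursts as the Unit of Analysis

Suppose a block $v$ is deleted from $uvw$. The prefix $u$ has the same probability as in a clean trace. The probabilities of the possible blocks $v$ sum to one. The suffix $w$ is generated from a different past, which matters only for its first $m$ tokens. One deletion therefore costs a factor of at most $\gamma^{-m}$. Table 1 shows which steps of the original argument this replaces.

**Table 1:** Ingredients of the two proofs.

| Task | Hartman et al. (2026) | This paper |
|---|---|---|
| Compare edited and clean traces | Compute the output's conditional laws by the tower property, treat the first $m$ positions separately, and multiply tokenwise ratios | Sum over one deleted block |
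| Handle several bursts | Reindex the retained tokens, then define and count the affected positions | Repeat that step |
| Let the mask depend on the trace | Introduce three joint laws, check absolute continuity, split the divergence, and contract it twice | Apply Jensen's inequality once |

### 4.2 Theoretical Analysis of Detectability

**Proposition 4.1** (Informal). *Deleting $k$ bursts at fixed positions yields a law within a factor $\gamma^{-km}$ of the clean law on every string. Its detectability is therefore at most $km\log(1/\gamma)$.*

**Corollary 4.2** (Informal). *A mask $S$ that is chosen after reading $X$, and has $k$ bursts on average, has detectability at most $km\log(1/\gamma)+I(X;S)$.*

Appendix A contains the precise statements, complete proofs, and the sharpness example.

## 5 Conclusion & Discussion

The burst-deletion bound follows from the case of a single burst. The Markov assumption enters the upper bounds only through the inequality $P(w\mid uv)\le\gamma^{-m}P(w\mid u)$. The same proofs thus apply to any autoregressive source with positive probabilities that satisfies $P(w\mid uv)\le C\,P(w\mid u)$ for all strings, with $k\log C$ in place of $km\log(1/\gamma)$.

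The limitations of the model remain. The clean reference is matched in length, so the bounds do not cover a detector that notices shorter traces. In $I(X;S)$, the variable $X$ is the whole generated trace, so this term equals $H(S)$ for a deterministic selection rule. Finally, truncated sampling can violate the common-support assumption when its candidate set varies with the history.

### Reproducibility statement

This paper has no experiments. The theorem and its corollary use only finite sums and Jensen's inequality, in the form $\mathbb E\log Z\le\log\mathbb EZ$ for a positive random variable $Z$ with finitely many values.

## A Proofs

**Theorem A.1** (Hartman et al., 2026; formal version of Proposition 4.1). *In the setting of Section 3, let $s$ be any mask and put $k=b(s)$. Then*

$$
\gamma^{km}P(y)\le P_s(y)\le\gamma^{-km}P(y)\qquad\text{for all }y\in\mathcal A^{M_s}, \tag{2}
$$

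*and consequently*

$$
D_{KL}\bigl(P_s\,\|\,P_0^{(M_s)}\bigr)\le km\log\frac1\gamma .
$$

*Proof.* By (1), the products $P(w\mid uv)$ and $P(w\mid u)$ can differ only in their first $m$ factors, and every factor lies in $[\gamma,1]$. Hence $P(w\mid uv)\le\gamma^{-m}P(w\mid u)$. For all strings $u,w$ and every length $d$, this gives

$$
\sum_{|v|=d}P(uvw)=P(u)\sum_{|v|=d}P(v\mid u)\,P(w\mid uv)\le\gamma^{-m}P(u)P(w\mid u)=\gamma^{-m}P(uw). \tag{3}
$$

Let the bursts of $s$ have lengths $d_1,\dots,d_k$. Cut $y=u_0u_1\cdots u_k$ at the places where they were deleted, allowing $u_0$ and $u_k$ to be empty. Then

$$
P_s(y)=\sum_{|v_1|=d_1}\cdots\sum_{|v_k|=d_k}P(u_0v_1u_1\cdots v_ku_k).
$$

Each application of (3) to the innermost sum erases one $v_j$ at the cost of a factor $\gamma^{-m}$. After $k$ applications, we have $P_s(y)\le\gamma^{-km}P(y)$. Taking logarithms of the ratio and averaging under $P_s$ bounds the divergence. The lower bound in (2) follows in the same way from $P(w\mid uv)\ge\gamma^mP(w\mid u)$. $\square$

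**Corollary A.2** (Hartman et al., 2026; formal version of Corollary 4.2). *Draw a mask $S$ from any conditional law $q(\cdot\mid X)$, and put $k=\mathbb E\,b(S)$. Let $Y=T_S(X)$, let $\nu$ be the law of $L=|Y|$, and set $\overline{P_0}(y)=\nu(|y|)P(y)$. Then*

$$
D_{KL}\bigl(P_Y\,\|\,\overline{P_0}\bigr)=\mathbb E_{L\sim\nu}\Bigl[D_{KL}\bigl(P_{Y\mid L}\,\|\,P_0^{(L)}\bigr)\Bigr]\le km\log\frac1\gamma+I(X;S).
$$

*In particular, if $L$ is a constant $M$, this bounds $D_{KL}(P_Y\,\|\,P_0^{(M)})$.*

*Proof.* Let $\pi$ be the law of $S$. Put $f=P_Y/\overline{P_0}$ on the strings with $\nu(|y|)>0$, and $f=0$ elsewhere. The random variable

$$
Z:=f(Y)\,\gamma^{m\,b(S)}\,\frac{\pi(S)}{q(S\mid X)}
$$

is almost surely positive, and by the definitions of divergence and mutual information,

$$
\mathbb E\log Z=D_{KL}\bigl(P_Y\,\|\,\overline{P_0}\bigr)-km\log\frac1\gamma-I(X;S).
$$

By Jensen's inequality, it suffices to show that $\mathbb EZ\le1$. The pair $(X,S)$ has law $P(x)q(s\mid x)$, so $q$ cancels in $\mathbb EZ$. Including the pairs with $q(s\mid x)=0$ can only increase the resulting sum. Grouping the strings $x$ by $y=T_s(x)$ and applying (2), we get

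$$
\mathbb EZ\le\sum_s\pi(s)\sum_{|y|=M_s}\gamma^{m\,b(s)}P_s(y)f(y)
\le\sum_s\pi(s)\sum_{|y|=M_s}P(y)f(y)
=\sum_y\overline{P_0}(y)f(y)=1.
$$

The equality in the statement holds because $f(y)=P_{Y\mid L=\ell}(y)/P_0^{(\ell)}(y)$ whenever $|y|=\ell$ and $\nu(\ell)>0$. $\square$

This completes the proof of both bounds. The following supplement shows that Theorem A.1 fails if its divergence bound is multiplied by any constant smaller than one.

**Proposition A.3** (Sharpness). *Fix $k,m\ge1$. There is a mask $s$ with $k$ bursts and, for each $\gamma\in(0,1/2]$, a binary source as in Section 3, such that*

$$
\lim_{\gamma\to0}\frac{D_{KL}\bigl(P_s\,\|\,P_0^{(M_s)}\bigr)}{km\log(1/\gamma)}=1.
$$

*Proof.* Tokens are taken modulo 2. Let the prompt be $X_t=t$ for $1-m\le t\le0$. Given the past, let the source obey the rule $X_t=X_{t-m}+m$ with probability $1-\gamma$, and violate it with probability $\gamma$. Take $N=k(m+1)$, split the trace into $k$ consecutive blocks of length $m+1$, and delete the first token of each block. Then $b(s)=k$ and $M_s=km$.

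The alternating string $x_t=t$ obeys the rule everywhere, so it has probability $(1-\gamma)^N$. Its image $y=T_s(x)$ is given by $y_t=t+\lceil t/m\rceil$, and this formula also gives the prompt for $1-m\le t\le0$. Hence $y_t=y_{t-m}+m+1$ for $1\le t\le km$. So $y$ violates the rule at every position, and $P(y)=\gamma^{km}$.

The string $Y=T_s(X)$ has $km$ bits, so $H(Y)\le km\log2$. Keeping only the contribution of $y$ to the expectation below,

$$
D_{KL}\bigl(P_s\,\|\,P_0^{(km)}\bigr)=\mathbb E\log\frac1{P(Y)}-H(Y)\ge(1-\gamma)^N km\log\frac1\gamma-km\log2 .
$$

Divide by $km\log(1/\gamma)$ and let $\gamma\to0$. Theorem A.1 supplies the matching upper bound. $\square$
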